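# Learning d Hidden Axes from d + 1 Generic Votes: Additive Single-peaked Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elections where $m$ candidates take positions on $d\ge2$ hidden issues, and each voter ranks them by a sum of $d$ unknown single-peaked utilities, one per issue. The learner sees only the rankings and must order the candidates along every issue. We assume that the utilities are smooth and generic, and that the positions are drawn independently from an unknown smooth, compactly supported density without deep valleys. We show that $d+1$ votes then suffice. For fixed $d$ and large $m$, a polynomial-time algorithm recovers all $d$ axes with high probability, up to relabelling, reversal and $m^{2-c}$ swaps, where $c>0$ is a non-explicit constant. We also show that $d$ votes do not suffice, even if the utilities are known. The main step is a uniqueness theorem: the preferences of $d+1$ generic voters are smoothly additive along only one system of axes.

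## 1. Introduction

A librarian takes over a large collection of novels in a language she cannot read. Three devoted readers have each ranked the whole collection. She is told that they care about how dark a novel is and how difficult it is. Each has a favourite level of both qualities and trades them off in a private way. Can she sort the novels by darkness, and again by difficulty, using nothing but the three lists?

For one issue, Kraiczy & Elkind (2022) gave a striking answer. Under standard distributions of single-peaked votes, the number of votes needed to identify the axis does not depend on the number of candidates. For two issues, they note that a voter would normally weigh both, but they analyse a simpler model in which each voter attends to only one. They leave three or more axes open.

We let every voter weigh all the issues. An individual vote then need not be single-peaked on any of the axes. Moreover, we know neither the candidates' positions nor the shapes of the utilities, and a ranking reveals utility only up to an increasing transformation.

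### 1.1. Our Contribution

We determine how many votes are needed in this model, under the regularity assumptions of Section 2.

- **Uniqueness (Section 3).** For $d+1$ generic voters, the true axes are the only smooth coordinates in which all their preferences are smoothly additive. Any smooth utilities become generic, almost surely, after an arbitrarily small random polynomial perturbation.
- **Learning (Section 4).** From the votes of $d+1$ generic voters, a polynomial-time algorithm orders all but an $m^{-c}$ fraction of the pairs correctly on each axis, with high probability for large $m$. It tolerates errors of $m^{1-\eta}$ places in the reported rankings, for any fixed $\eta>0$.
- **Optimality (Section 5).** With $d$ votes, no algorithm can guarantee $o(m^2)$ errors.

The algorithm enumerates local models, and we do not give explicit exponents for its running time or error. It establishes polynomial learnability but is not a practical method.

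### 1.2. Related Work

The closest work is that of Kraiczy & Elkind (2022). They obtain exact identification, whereas our guarantee is approximate and probabilistic (see Example 2.1). Multidimensional single-peakedness was studied by Barberà et al. (1993), and Sui et al. (2013) fit multidimensional axes to election data. Conjoint measurement (Debreu, 1960; Luce & Tukey, 1964) recovers additive utilities when the axes are given. For Euclidean preferences, Arias-Castro et al. (2023) prove uniqueness up to similarity when both voters and candidates become dense.

More is known when numerical utilities are observed. The Lie–Wirtinger theorem describes the nondegenerate hypersurfaces that are sums of curves in two different ways (see Little, 1983). Lachapelle et al. (2023) identify the latent coordinates of an additive map under a condition that requires at least $2d$ outputs. In our problem each output is also distorted by an unknown increasing function.

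Our uniqueness proof adapts two classical ideas. One is to differentiate a hypothetical second decomposition with respect to the first, as in Terracini-type identifiability arguments (Chiantini & Ciliberto, 2006). The other is Abel's method of eliminating unknown functions by differentiation (see Pereira & Pirio, 2015).

## 2. Preliminaries

Fix $d\ge2$. Smooth means $C^\infty$. We write $\sigma(J)$ for the smallest singular value of a matrix $J$, and $J^+$ for its pseudoinverse. A square matrix is *monomial* if each row and each column has exactly one nonzero entry.

### 2.1. Additive Single-peaked Preferences

Each candidate $a\in[m]$ has a position $x_a\in[0,1]^d$. The $k$-th *axis* orders the candidates by their $k$-th coordinates. Voter $i\in\{0,\dots,d\}$ ranks them in decreasing order of
$$u_i(x)=\sum_{k=1}^d f_{ik}(x_k).$$
Each $f_{ik}$ is smooth on $[0,1]$ and *single-peaked*: its derivative either has no zero, or has exactly one zero, which is interior and at which $f_{ik}''<0$. Perturbations that are small in $C^2$ preserve this property. We write $f_k=(f_{0k},\dots,f_{dk})$ and $u=(u_0,\dots,u_d)$.

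The positions are drawn independently from a density $\rho$. We call $\rho$ *admissible* if it is smooth, has compact support in $(0,1)^d$, and for some $c_0>0$ satisfies
$$\rho(x)\ge c_0\min\{\rho(x'),\rho(x'')\}\quad\text{whenever }x\in[x',x''].\tag{1}$$
For example, take a smooth bump with convex superlevel sets, multiply it by any positive smooth function, and normalise. In particular, the issues may be correlated.

The *swap distance* between two orders is the number of pairs on which they disagree. A list of $d$ orders has *error at most* $e$ if, after permuting the list and reversing some of its members, the $k$-th order is within swap distance $e$ of the $k$-th axis for every $k$.

**Example 2.1.** Consistency with the votes cannot certify the axes. Number the candidates arbitrarily, and take this order and its reverse as two axes. Given any vote, represent it by scores $s(a)\in[0,1)$. The utilities $a+s(a)$ and $-a$ are monotone along the two axes, and their sum is $s(a)$. So these axes explain every profile.

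**Example 2.2.** Some genericity is necessary. Euclidean utilities $u_i(x)=-|x-p_i|^2$ are additive in every orthonormal frame. No number of such voters distinguishes the axes from their rotations.

## 3. Uniqueness of the Axes

Suppose that the same preferences are smoothly additive in other coordinates $y=y(x)$. That is, there are smooth $\varphi_i$ and $g_{il}$, with $\varphi_i'>0$, such that
$$\varphi_i\Big(\sum_k f_{ik}(x_k)\Big)=\sum_{l=1}^d g_{il}(y_l(x)),\qquad i=0,\dots,d.\tag{2}$$
We show that one polynomial condition on finitely many derivatives of $f$ forces $y$ to have the true axis directions. In the next three statements, all power series denoted by $f_{ik},\varphi_i,g_{il},y_l$ have zero constant term.

**Theorem 3.1.** *There are an integer $r=r(d)\ge3$ and a nonzero polynomial $\Delta$ in the coefficients of degrees $1,\dots,r$ of the $f_{ik}$ with the following property. Suppose real power series satisfy (2) in all degrees up to $r$, with $\Delta\ne0$ and all $\varphi_i'(0)\ne0$. Then $Dy(0)$ is monomial.*

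The idea is that if a generic $f$ had a second representation, that representation could absorb every infinitesimal change of $f_{0k}$. The next lemma shows that this requires $x_k$ to be one of its coordinates. Write $\beta\,\mathbb L[[w]]=\{\beta\, g(w):g\in\mathbb L[[t]]\}$.

**Lemma 3.2.** *Let $\mathbb L$ be a field of characteristic zero, let $R=\mathbb L[[x_1,\dots,x_d]]$, and fix $k$. Let $V$ be a finite sum of spaces $\beta\,\mathbb L[[w]]$, where $\beta,w\in R$, $w(0)=0$, and $w$ is not a series in $x_k$ alone. Then for every nonzero $\alpha\in R$ there is a $j\ge0$ with $\alpha x_k^j\notin V$.*

*Proof.* Take a summand $\beta\,\mathbb L[[w]]$ with $\beta\ne0$, and an index $p\ne k$ with $\partial_pw\ne0$. The vector field $X=(\partial_pw)\partial_k-(\partial_kw)\partial_p$ satisfies $Xw=0$ and $Xx_k\ne0$. The operator $P=\beta X-(X\beta)$ acts on any summand by
$$P\big(\tilde\beta\, g(\tilde w)\big)=P(\tilde\beta)\,g(\tilde w)+\beta\tilde\beta\,(X\tilde w)\,g'(\tilde w).$$
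Thus $P$ annihilates the chosen summand. It maps each other summand with the same $w$ into a single summand with that $w$. It maps each remaining summand into a sum of two, with unchanged $\tilde w$.

Finitely many such steps remove $w$ entirely, and we can then remove the other series in turn. Hence a product $P^*$ of finitely many such operators, say $N$, annihilates $V$.

For every polynomial $g$ we have
$$P^*\big(\alpha\,g(x_k)\big)=\sum_{j=0}^N b_j\,g^{(j)}(x_k),$$
where the $b_j\in R$ do not depend on $g$. The coefficient $b_N$ is $\alpha$ times the product of the factors $\beta\,Xx_k$, so it is nonzero. If all $\alpha x_k^j$ were in $V$, substituting $g=1,t,t^2,\dots$ would successively give $b_0=\dots=b_N=0$, a contradiction. ∎

*Proof of Theorem 3.1.* First let $f_{ik}(t)=\sum_{j\ge1}c_{ikj}t^j$, where the $c_{ikj}$ are independent indeterminates, and let $\mathbb K=\mathbb Q(c)$. Suppose that (2) holds in all degrees over some field $\mathbb L\supseteq\mathbb K$, with all $\varphi_i'(0)\ne0$. We claim that $Dy(0)$ is monomial.

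Since $Du(0)$ has rank $d$, the linear terms of (2) show that $Dy(0)$ is invertible. Let $\alpha_0,\dots,\alpha_d$ be the signed maximal minors of $Du$. They are nonzero, and $\sum_i\alpha_i\nabla u_i=0$. Put $\beta_i=\alpha_i/\varphi_i'(u_i)$. Take gradients in (2), multiply by $\beta_i$, and sum over $i$. As $Dy$ is invertible, we obtain
$$\sum_i\beta_i\,g_{il}'(y_l)=0\qquad\text{for every }l.\tag{3}$$

Fix $k$ and $j\ge1$. In characteristic zero, every derivation of a field extends to every extension field (Lang, 2002, Chapter VIII). Extend $\partial/\partial c_{0kj}$ to a derivation $\mathfrak d$ of $\mathbb L$, and let it act on power series coefficientwise. Applying it to (2) gives
$$(\mathfrak d\varphi_i)(u_i)+\mathbf 1_{i=0}\,\varphi_i'(u_i)\,x_k^j=\sum_l(\mathfrak dg_{il})(y_l)+\sum_lg_{il}'(y_l)\,\mathfrak dy_l .$$
Multiply by $\beta_i$ and sum over $i$. By (3), the terms containing $\mathfrak dy_l$ cancel, leaving
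$$\alpha_0x_k^j\in\sum_{i,l}\beta_i\,\mathbb L[[y_l]]+\sum_i\beta_i\,\mathbb L[[u_i]].$$
The space on the right does not depend on $j$, and no $u_i$ is a series in $x_k$ alone. By Lemma 3.2 with $\alpha=\alpha_0x_k$, some $y_l$ is a series in $x_k$ alone. This holds for every $k$, and $Dy(0)$ is invertible, so the claim follows.

It remains to pass to a finite degree. Treat the coefficients of $\varphi,g,y$ as unknowns, so that (2) becomes a countable system of polynomial equations over $\mathbb Z[c]$. For fixed $l$ and $k\ne k'$, add an unknown $T$ and the equation
$$T\cdot\partial_ky_l(0)\cdot\partial_{k'}y_l(0)\cdot\prod_i\varphi_i'(0)=1.$$
By the claim, this system has no solution in any extension field of $\mathbb K$. It therefore generates the unit ideal over $\mathbb K$, since otherwise the quotient by a maximal ideal containing it would give a solution.

Write $1$ as a finite combination of the equations and clear denominators. This gives a nonzero $\Delta_{lkk'}\in\mathbb Z[c]$ that vanishes whenever those finitely many equations have a real solution. Choose $r\ge3$ above all the degrees involved. Let $\Delta$ be the product of all the $\Delta_{lkk'}$ and one maximal minor of $Du(0)$. Under the hypotheses of the theorem, $Dy(0)$ is then invertible and has no row with two nonzero entries. ∎

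Because the condition is algebraic, it tolerates small errors.

**Corollary 3.3.** *There is an $N=N(d)$ such that the following holds for all large $B$. Suppose that all coefficients of $f,\varphi,g,y$ up to degree $r$ have absolute value at most $B$, and that $|\Delta|$ and all $|\varphi_i'(0)|$ are at least $1/B$. If the coefficients of the two sides of (2) agree to within $B^{-N}$ up to degree $r$, then $Dy(0)$ is within $1/B$ of a monomial matrix.*

*Proof.* Consider the coefficient vectors that satisfy the bounds and for which $Dy(0)$ is at distance at least $1/B$ from all monomial matrices. They form a compact set. By Theorem 3.1, the largest discrepancy in (2) has a positive minimum $\mu(B)$ on this set. Put $\mu(B)=1$ if the set is empty.

The function $1/\mu$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Section 2.6). Hence $\mu(B)>B^{-N}$ for some $N$ and all large $B$. ∎

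### 3.1. Generic Voters

Let $\Delta_f(x)$ be the value of $\Delta$ on the Taylor coefficients of the $f_{ik}$ at $x_k$. Below, $x$ and $x'$ range over $[0,1]^d$, and $b=b(d)\ge2$ is a constant fixed in Appendix A.

**Definition 3.4.** The voters are *generic* if no vector $f_k'(t)$ is zero and, for all sufficiently small $\tau>0$, the following hold.

- **(G1)** The set of $x$ with $|\Delta_f(x)|<\tau^b$ has volume at most $\tau$.
- **(G2)** The set of $x$ such that $|u(x')-u(x)|<\tau^b|x'-x|$ for some $x'$ has volume at most $\tau$.
- **(G3)** The set of pairs $(x,x')$ such that $\sigma(Du)<\tau^b$ somewhere on $[x,x']$ has volume at most $\tau$.
- **(G4)** For all $k,l$, if $|x_k'-x_k|\ge\tau$ and $|\lambda|\le1/\tau$, then
$$|u(x')-u(x)|+|f_k'(x_k')-\lambda f_l'(x_l)|\ge\tau^b.$$

These conditions allow the hypersurface $u([0,1]^d)$ to have self-intersections and singular points. The following is proved in Appendix A.

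**Proposition 3.5.** *Fix any smooth $f_{ik}$. For Lebesgue-almost every choice of polynomials $\theta_{ik}$ of degree at most $r$, the functions $f_{ik}+\theta_{ik}$ satisfy Definition 3.4.*

**Corollary 3.6.** *Let the voters be generic. Suppose that (2) holds on a convex open subset of $(0,1)^d$ for smooth $\varphi,g,y$, with $\varphi_i'>0$ and $Dy$ invertible. Then, after a permutation of indices, each $y_k$ is a strictly monotone function of $x_k$.*

*Proof.* By (G1) and Theorem 3.1, $Dy$ is monomial on a dense set. By continuity and invertibility, it is monomial everywhere, with a constant pattern of signs. The claim follows by integrating along segments. ∎

## 4. Learning the Axes from d + 1 Votes

**Theorem 4.1.** *For every $d\ge2$ and $\eta\in(0,1/3]$ there are a constant $c>0$ and a polynomial-time algorithm with the following property. Suppose that the $d+1$ voters are generic, $\rho$ is admissible, and $m\ge m_0(f,\rho,\eta)$. Given only the votes, the algorithm outputs $d$ orders whose error is at most $m^{2-c}$ with probability at least $1-m^{-c}$. This holds even if an adversary moves every candidate by up to $m^{1-\eta}$ places in each vote.*

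The algorithm fits small additive models to the data, which by Section 3 must point along the true axes. It then chains together the comparisons that these local models provide.

### 4.1. The Algorithm

Let $K$ be a sufficiently large integer, depending only on $d$. Set
$$M=\lfloor m^{\eta/(8dK^2)}\rfloor,\qquad\delta=M^{-K},\qquad h=\delta^2,\qquad\varepsilon=h^K.$$
Let $z_i(a)$ be the fraction of candidates that the reported vote $i$ ranks no higher than $a$. Put $z(a)=(z_0(a),\dots,z_d(a))$.

A *chart* $A$ is a map $\Gamma:\mathbb R^d\to\mathbb R^{d+1}$ given as
$$\Gamma_i(y)=\psi_i\Big(\sum_lg_{il}(y_l)\Big),$$
subject to the following conditions:

- $\psi_i$ and $g_{il}$ are polynomials of degree at most $2K$, and $g_{il}(0)=0$;
- each coefficient of degree $j$ is a multiple of $1/m$ with absolute value at most $M^j$;
- $\psi_i(0)\in[1/M,1-1/M]$, $\psi_i'(0)\ge1/M$, and $\sigma(D\Gamma(0))\ge1/M$.

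Its *centre* is $z_A=\Gamma(0)$. Its *frame* $E_A$ is $D\Gamma(0)$ with the columns scaled to unit length. It *covers* candidate $a$ if $|z(a)-z_A|\le h$.

1. Enumerate all charts. *Accept* a chart if, for every $y\in[-h,h]^d\cap\frac1m\mathbb Z^d$, some candidate $a$ has $|\Gamma(y)-z(a)|\le\varepsilon$.
2. Call accepted charts $A,A'$ *neighbours* if $|z_A-z_{A'}|+\|E_A-E_{A'}\|\le\delta$. Choose a connected component $\mathcal C$ of this graph that covers the most candidates. Assign each covered candidate to a chart of $\mathcal C$ that covers it.
3. For each $l\in[d]$, draw an arc $A\to A'$ between neighbours in $\mathcal C$ if the $l$-th coordinate of $E_A^+(z_{A'}-z_A)$ is at least $\delta^{3/2}$. Sort this digraph topologically, and output the candidates in the order of their charts. Break ties and place uncovered candidates arbitrarily.

If a step fails, output arbitrary orders. A chart has a constant number of coefficients, each with polynomially many possible values. The running time is therefore polynomial.

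### 4.2. Analysis

Let $F_i(t)=\mathbb P_{x\sim\rho}(u_i(x)\le t)$ and $q_i=F_i\circ u_i$. The next two lemmas are proved in Appendix B.

**Lemma 4.2.** *There is a $C=C(d)$ such that the following holds for all small $\gamma>0$. If $\gamma\le F_i(t)\le1-\gamma$, then $F_i$ is smooth near $t$, $F_i'(t)\ge\gamma^C$, and $|F_i^{(j)}(t)|\le C_j\gamma^{-Cj}$ for all $j\ge1$. The constants $C_j$ depend only on $j,f,\rho$.*

**Lemma 4.3.** *Let $\Phi:[0,1]^d\to\mathbb R$ have all derivatives up to order $r+1$ bounded by $B\ge1$. Let $0<\zeta<1$ and $\zeta'=\zeta^{3^{-r}}$. Outside a set of volume $O(B\zeta')$, at every point where $|\Phi|\le\zeta$, all derivatives of $\Phi$ up to order $r$ are at most $\zeta'$ in absolute value.*

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le M^CY$ for all large $m$, where $C$ depends only on $d$ and **not on $K$**. This notation absorbs constant factors that depend on $f,\rho,K$. Taking $K$ large makes the finitely many factors $M^C$ below smaller than any required fixed power of $1/\delta$.

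Suppose $q(x)\in[\frac1{2M},1-\frac1{2M}]^{d+1}$. By Lemma 4.2, the following hold in the cube within a radius $\gtrsim1$ of $x$:

- the derivatives of $q$ up to order $r+1$ are $\lesssim1$;
- each $F_i'(u_i)$ is $\gtrsim1$;
- each column $\operatorname{diag}(F_i'(u_i))f_k'$ of $Dq$ has length $\gtrsim1$.

We use these bounds without further comment. Write $Dq(x)=E(x)W(x)$, where $E(x)$ has unit columns and $W(x)$ is positive diagonal.

The following two events hold with probability $1-o(1/m)$, and we assume them from now on.

- **(S1)** $|z(a)-q(x_a)|\le\varepsilon^2$ for every $a$.
- **(S2)** Every ball of radius $\varepsilon^2$ whose centre has $\rho\ge1/M$ contains a candidate.

For (S1), Hoeffding's inequality and a union bound limit the sampling error to $m^{-1/3}$. The adversary adds $m^{-\eta}$, while $\varepsilon^2\ge m^{-\eta/(2d)}$. For (S2), each such ball contains a cell of probability at least $m^{-1/2}$ from a fixed grid of mesh $\Theta(\varepsilon^2)$, and we take a union bound over cells.

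We first show that every accepted chart has a correct frame.

**Lemma 4.4.** *For every accepted chart $A$ there are a point $x_A\in[0,1]^d$ and a signed permutation matrix $S_A$ such that*
$$|z_A-q(x_A)|+\|E_A-E(x_A)S_A\|\lesssim h.$$

*Proof.* For $|y|\le M^{-3}$, the derivatives of $\Gamma$ up to order $r+1$ are $\lesssim1$. Apply the inverse function theorem to $y\mapsto D\Gamma(0)^+(\Gamma(y)-z_A)$, and evaluate its inverse at $D\Gamma(0)^+(z-z_A)$. This defines a map $Y(z)$ on a ball of radius $\gtrsim1$ around $z_A$, with $Y(\Gamma(y))=y$ on $[-h,h]^d$.

Shrink the ball so that its radius is at most $1/(2M)$ and the local inverses of the $\psi_i$ are defined on its coordinate ranges. The radius remains $\gtrsim1$, and all these maps have derivatives $\lesssim1$ up to order $r+1$. The functions
$$H_i(z)=\psi_i^{-1}(z_i)-\sum_lg_{il}(Y_l(z))$$
vanish on $\Gamma([-h,h]^d)$. Multiply them by a smooth cutoff supported in the ball and equal to $1$ on the concentric ball of half the radius. Then $\Phi_i=H_i\circ q$ is defined on the whole cube, with derivatives $\lesssim1$ up to order $r+1$.

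We next find a large set on which the $\Phi_i$ are small. Choose $\gtrsim(h/\varepsilon)^d$ of the test points $y$ from Step 1, pairwise at least $M^C\varepsilon$ apart for a large $C=C(d)$. By (S1), each has a candidate with $|q(x_a)-\Gamma(y)|\le2\varepsilon$. The Lipschitz bounds on $q$ and $Y$ force these candidates to be at least $2\varepsilon$ apart. The union $Z$ of the $\varepsilon$-balls around them therefore has volume $\gtrsim h^d$, and so at least $3h^{d+1}$. On $Z$ we have $|q-z_A|\lesssim h$ and $|\Phi_i|\lesssim\varepsilon$.

Apply Lemma 4.3 to each $\Phi_i$ with $\zeta=\sqrt\varepsilon$. For large $K$, the exceptional sets have total volume at most $h^{d+1}$. Apply (G1) with $\tau=h^{d+1}$, and put $B=h^{-b(d+1)}$. Some point $x_A\in Z$ avoids all the exceptional sets. There $|\Delta_f|\ge1/B$, and the derivatives of every $\Phi_i$ up to order $r$ are at most
$$h^{K/(2\cdot3^r)}\le B^{-N},$$
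again for large $K$.

Near $x_A$, the function $\Phi_i$ is the difference of the two sides of (2), with $\varphi_i=\psi_i^{-1}\circ F_i$ and $y=Y\circ q$. Expand about $x_A$, $u_i(x_A)$ and $y_l(x_A)$, and drop the constant terms. The Taylor coefficients up to degree $r$ are $\lesssim1$, and $\varphi_i'\gtrsim1$. So Corollary 3.3 applies, and $Dy(x_A)$ is within $h$ of a monomial matrix $Q$.

Both $y(x_A)$ and $\varphi_i(u_i(x_A))$ are $\tilde O(h)$. The bound on $\nabla\Phi_i(x_A)$ therefore gives
$$Dq(x_A)=D\Gamma(0)\,Dy(x_A)+\tilde O(h)=D\Gamma(0)\,Q+\tilde O(h).$$
Scaling the columns to unit length completes the proof. ∎

Next we show that neighbouring charts cannot lie on different sheets of the hypersurface or label the axes differently.

**Lemma 4.5.** *If $A$ and $A'$ are neighbours, then $S_A=S_{A'}$ and*
$$E_A^+(z_{A'}-z_A)=S_A^{-1}W(x_A)(x_{A'}-x_A)+\tilde O(\delta^2).\tag{4}$$

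*Proof.* Write $x=x_A$ and $x'=x_{A'}$. By Lemma 4.4, $|q(x')-q(x)|\le2\delta$. Hence $|u(x')-u(x)|\lesssim\delta$, and $F_i'(u_i(x'))/F_i'(u_i(x))=1+\tilde O(\delta)$.

Each column of $E(x')$ is within $2\delta$ of a column of $E(x)$ or its negative. So for every $k$ there are $l$ and $|\lambda|\lesssim1$ with $|f_k'(x_k')-\lambda f_l'(x_l)|\lesssim\delta$. Condition (G4) with $\tau=\delta^{1/(2b)}$ now gives $|x_k'-x_k|<\delta^{1/(2b)}$ for every $k$.

Since $\sigma(E_A)\gtrsim1$, Lemma 4.4 gives $\sigma(E(x))\gtrsim1$, and thus $\sigma(Dq(x))\gtrsim1$. At the distance just obtained, the linear term dominates in
$$q(x')-q(x)=Dq(x)(x'-x)+\tilde O(|x'-x|^2).$$
It follows that $|x'-x|\lesssim\delta$. Then $E(x)(S_A-S_{A'})=\tilde O(\delta)$, which forces $S_A=S_{A'}$. Equation (4) follows from the same expansion, Lemma 4.4 and $h=\delta^2$. ∎

Finally, we show that enough charts are accepted. From now on let $\tau=M^{-\kappa}$, where $\kappa=\kappa(d)>0$ is small. Call $x$ *good* if $\rho(x)$, $\sigma(Du(x))$ and all $|\nabla u_i(x)|$ are at least $\tau^b$.

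**Lemma 4.6.** *For every good $x$ and every signed permutation matrix $S$, some accepted chart $A(x,S)$ has centre $q(x)+\tilde O(1/m)$ and frame $E(x)S+\tilde O(1/m)$.*

*Proof.* Moving from $x$ in the directions $\pm\nabla u_i(x)$, we find two balls of radius $\tau^{O(1)}$ on which $\rho\ge\tau^b/2$. On one of them $u_i>u_i(x)$, and on the other $u_i<u_i(x)$. Hence $q_i(x)$ is at least $\tau^{O(1)}$ away from $0$ and $1$.

For small $\kappa$, Lemma 4.2 gives $F_i'\ge M^{-1/3}$ and $|F_i^{(j)}|\le M^{j/3}$ for $1\le j\le2K+1$, within distance $1/M$ of $u_i(x)$. We may also assume that $\tau^b\ge M^{-1/3}$ and $q_i(x)\in[2/M,1-2/M]$.

The map $y\mapsto q(x+Sy)$ has the additive form of a chart, with outer functions $t\mapsto F_i(u_i(x)+t)$. Replace each outer and inner function by its Taylor polynomial of degree $2K$, and round the coefficients to multiples of $1/m$. The bounds above show that the result is a chart with the stated centre and frame. On $[-h,h]^d$, it differs from $q(x+Sy)$ by
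$$O\big((Mh)^{2K+1}\big)+\tilde O(1/m)\le\varepsilon/2.$$
There we also have $\rho(x+Sy)\ge1/M$. By (S1) and (S2), $q(x+Sy)$ is within $\tilde O(\varepsilon^2)$ of some $z(a)$. So the chart is accepted. ∎

*Proof of Theorem 4.1.* Call a pair of candidates *regular* if

- the segment between their positions consists of good points,
- neither position lies in the exceptional set of (G2), and
- their positions differ by at least $\tau$ in every coordinate.

A given pair is irregular with probability $O(\tau)$. Indeed, both endpoints have $\rho\ge\tau$ except with probability $2\tau$, and then (1) gives $\rho\ge\tau^b$ on the segment. Each $u_i$ has at most one critical point, which is nondegenerate. Since $d\ge2$, the segment passes within $\tau$ of it with probability $O(\tau)$. Otherwise $|\nabla u_i|\ge\tau^b$ throughout the segment. The remaining requirements follow from (G2), (G3) and the boundedness of $\rho$.

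By Markov's inequality, with probability $1-O(\sqrt\tau)$ there are at most $\sqrt\tau\,m^2$ irregular pairs. Assume this. Then some candidate $a$ belongs to at most $2\sqrt\tau\,m$ irregular pairs. Along a segment of good points, the charts $A(x,I)$ all lie in one component, where $I$ is the identity matrix. So the component of $A(x_a,I)$ covers all but $2\sqrt\tau\,m$ candidates, and $\mathcal C$ covers at least as many.

By Lemma 4.5, all charts of $\mathcal C$ share one matrix $S_A=S$. By (4), the coordinate $(S^{-1}x_A)_l$ strictly increases along every arc of the $l$-th digraph. Hence this digraph is acyclic.

Consider a regular pair $a,a'$ of covered candidates, named so that $(S^{-1}(x_{a'}-x_a))_l\ge\tau$. If $a$ is assigned to $A$, then $|q(x_A)-q(x_a)|\lesssim h$, and so $|u(x_A)-u(x_a)|\lesssim h$. As $x_a$ is outside the exceptional set of (G2), we get $|x_A-x_a|\lesssim h$. The same holds for $a'$.

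Divide $[x_a,x_{a'}]$ into $T=\lceil\delta^{-5/4}\rceil$ equal steps, with endpoints $\xi_0,\dots,\xi_T$. Let $A_0$ and $A_T$ be the charts assigned to $a$ and $a'$, and let $A_t=A(\xi_t,S)$ for $0<t<T$. Each $A_t$ has centre and frame within $\tilde O(h)$ of $q(\xi_t)$ and $E(\xi_t)S$. The centres and frames of consecutive charts thus differ by $\tilde O(\delta^{5/4})$, so these charts are neighbours. Moreover,
$$E_{A_t}^+(z_{A_{t+1}}-z_{A_t})=S^{-1}W(\xi_t)(\xi_{t+1}-\xi_t)+\tilde O(\delta^2).$$
The $l$-th coordinate of this vector is $\gtrsim\delta^{5/4}$, and hence at least $\delta^{3/2}$. So $A_0\to\dots\to A_T$ is a directed path, and the $l$-th output order places $a$ before $a'$.

The $l$-th output therefore agrees with the order by $(S^{-1}x)_l$ on every regular pair of covered candidates. The error is at most $3\sqrt\tau\,m^2$. The theorem follows with $c=\kappa\eta/(24dK^2)$. ∎

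## 5. Why d Votes Do Not Suffice

**Proposition 5.1.** *Consider any $d$ voters as in Section 2 whose utility gradients are linearly independent at some point. There are two admissible densities and a constant $c'>0$ such that the following holds. Under at least one of the two densities, any algorithm given these $d$ votes has error above $c'm^2$ with probability at least $1/2-o(1)$. This is so even if it knows the utility functions.*

*Proof.* Here $u$ maps to $\mathbb R^d$. Each $f_{ik}'$ has at most one zero. So we can choose an interior point $x^*$ where $J=Du(x^*)$ is invertible and has no zero entry. Let $\Lambda=\operatorname{diag}(1+\zeta,1,\dots,1)$ for a small $\zeta>0$. Near $x^*$, define
$$T(x)=u^{-1}\big(u(x^*)+\Lambda(u(x)-u(x^*))\big).$$
The positions $x_a$ and $T(x_a)$ produce identical votes. The matrix $DT(x^*)=I+\zeta(J^{-1}e_1)(e_1^\top J)$ has a row $l$ with no zero entry.

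Let $\rho$ be a smooth, radially decreasing bump on a small ball around $x^*$, and let $\tilde\rho$ be its image under $T$. The function $|T^{-1}(y)-x^*|^2$ is convex near $x^*$. Hence $\tilde\rho$ is a bump with convex superlevel sets times a smooth factor bounded above and away from zero. So both densities are admissible.

The gradient $\nabla T_l(x^*)$ is parallel to no coordinate direction. Thus, for each $k$, the functions $T_l$ and $x_k$ agree on the order of a random pair with positive probability, and also disagree with positive probability. By the law of large numbers, there is a $c'>0$ such that, with probability $1-o(1)$, the order by $T_l$ is at swap distance more than $2c'm^2$ from every original axis and its reverse. In that event no output has error at most $c'm^2$ for both sets of positions. ∎

## 6. Conclusion and Open Problems

For smooth, generic, additive single-peaked utilities and admissible densities, $d+1$ votes are necessary and sufficient to learn $d$ axes with a vanishing fraction of errors. Thus the independence from the number of candidates found by Kraiczy & Elkind (2022) persists, in an approximate form, when every voter weighs every issue.

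The main open problems are to find the optimal error exponent and a practical algorithm. An explicit polynomial $\Delta$ might help with both. Our genericity statement also does not settle particular low-degree families, such as weighted Euclidean utilities. Finally, the analysis uses the smoothness of $\rho$, and it would be useful to cover the uniform distribution on a convex body.

## A. Proof of Proposition 3.5

Draw the coefficients of $\theta$ uniformly from an arbitrary bounded box, and write $f$ for the perturbed functions. It suffices to find a $b$, depending only on $d$, such that each of (G1)–(G4) fails at a given $\tau$ with probability $O(\tau)$. The Borel–Cantelli lemma then gives the conditions for all small $\tau=2^{-j}$, and doubling $b$ covers the intermediate values.

For fixed $x$, the Taylor coefficients of $f$ up to degree $r$ are a volume-preserving affine image of $\theta$. So they have a bounded density on a bounded set, uniformly in $x$. On a box, the set $\{|\Delta|<\zeta\}$ has volume $O(\zeta^{1/\deg\Delta})$ (Carbery & Wright, 2001). Fubini's theorem and Markov's inequality now give (G1) for large $b$.

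For the other conditions we use a net argument. Suppose a parameter set has $\zeta$-nets of size $O(\zeta^{-n})$. Let $\Psi$ be a random $B$-Lipschitz map from this set to $\mathbb R^{n+1}$, with $B\ge1$, each of whose values has density at most $B$. A union bound over the net gives
$$\mathbb P(\inf|\Psi|<\zeta)=O(B^{n+2}\zeta).\tag{5}$$

Apply (5) with $n=d$ and $B=O(1)$ to the following three maps. Here $\omega$ ranges over the unit sphere in $\mathbb R^d$.

- The map $t\mapsto f_k'(t)$.
- For fixed $x$, the map $(t,\omega)\mapsto\int_0^1Du(x+st\omega)\,\omega\,ds$, where $t\ge0$ and $x+t\omega$ lies in the cube.
- For fixed $x,x'$, the map $(\xi,\omega)\mapsto Du(\xi)\,\omega$, where $\xi\in[x,x']$.

In each case the linear coefficients of $\theta$ provide the density bound. The first map shows that $f_k'$ almost surely has no zero. The other two give (G2) and (G3), by Fubini's theorem and Markov's inequality.

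For (G4), fix $k,l$ and consider
$$\Psi(x,x',\tau\lambda)=\big(u(x')-u(x),\ f_k'(x_k')-\lambda f_l'(x_l)\big)\in\mathbb R^{2d+2}.$$
It has $n=2d+1$ bounded parameters and Lipschitz constant $O(1/\tau)$. Adding $\mu(t-x_k)^2+\nu(t-x_k)^3$ to $f_{ik}$ leaves $u(x)$ and $f_l'(x_l)$ unchanged. It changes voter $i$'s two coordinates of $\Psi$ by a linear function of $(\mu,\nu)$ with determinant $(x_k'-x_k)^4\ge\tau^4$. Each value of $\Psi$ therefore has density $O(\tau^{-4(d+1)})$. Now (5) with $\zeta=\tau^b$ gives (G4) for large $b$. ∎

## B. Omitted Proofs from Section 4

*Proof of Lemma 4.2.* If $u_i$ has no critical point in the cube, its gradient is bounded away from zero. Otherwise it has a unique critical point $p$, and single-peakedness gives
$$|\nabla u_i(x)|=\Theta(|x-p|),\qquad u_i(p)-u_i(x)=\Theta(|x-p|^2).$$
For $x$ with $u_i(x)=t$, we then have $\gamma\le\mathbb P(u_i>t)=O(|\nabla u_i(x)|^d)$. In both cases $|\nabla u_i|\ge\gamma$ on the level set $\{u_i=t\}$ when $\gamma$ is small.

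Let $\mathcal Dw=\operatorname{div}(w\nabla u_i/|\nabla u_i|^2)$. Since $\rho$ has compact support, the coarea formula and integration by parts give
$$F_i^{(j)}(t)=\int_{\{u_i=t\}}\frac{\mathcal D^{j-1}\rho}{|\nabla u_i|}.$$
Every line parallel to a coordinate axis meets the level set at most twice, so its area is at most $2d$. The integrand is $O(\gamma^{-2j})$, which proves the upper bounds.

The sets $\{u_i\le t\}$ and $\{u_i\ge t\}$ have probability at least $\gamma$ and volume at most $1$. So each contains a point with $\rho\ge\gamma$. By (1), some point $x$ between these two has $u_i(x)=t$ and $\rho(x)\ge c_0\gamma$. In the ball of radius $\gamma^2$ around $x$, we have $\rho\ge c_0\gamma/2$, and the level set is a graph of area $\Omega(\gamma^{2(d-1)})$. The formula with $j=1$ gives the lower bound. ∎

*Proof of Lemma 4.3.* Put $\zeta_j=\zeta^{3^{-j}}$. Let $g$ be a partial derivative of $\Phi$ of order $j-1$, where $1\le j\le r$. We bound the volume of the set where $|g|\le\zeta_{j-1}$ and $|\partial_kg|>\zeta_j$.

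Cut each line in direction $k$ into $O(B/\zeta_j)$ intervals of length at most $\zeta_j/(2B)$. If an interval meets the set, then $|\partial_kg|\ge\zeta_j/2$ throughout the interval. So the part of it where $|g|\le\zeta_{j-1}$ has length at most $4\zeta_{j-1}/\zeta_j$. By Fubini's theorem, the set has volume $O(B\zeta_{j-1}/\zeta_j^2)=O(B\zeta_j)$.

Remove these sets for all $g$, $j$ and $k$. At a remaining point with $|\Phi|\le\zeta_0$, induction on $j$ bounds every derivative of order $j\le r$ by $\zeta_j\le\zeta'$. ∎
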